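# NestedEC: variance reduction with nearly optimal total communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction lets $n$ workers find an $\varepsilon$-stationary point in order $1/(n\varepsilon^3)$ sampling rounds. Tang, Li, Liu and Yan (2021) used error compensation to retain this rate when every worker exchanges a compressed vector in every round. We determine, up to logarithmic factors, how much communication the rate requires. Our algorithm, NestedEC, consults small groups of workers often and large groups rarely. In dimension $d$, it keeps the uncompressed rate with $\tilde O\big(d/\varepsilon+d\tau/(\sqrt n\,\varepsilon^2)\big)$ bits per worker over the whole run, where $\tau$ measures the dissimilarity of the local Hessians. Both directions of communication are counted. For identical data distributions, this saves a factor of $n$ over the best earlier bound we know. We also obtain the tradeoff between rounds and bits. In high dimension, we prove that no randomized protocol improves on it by more than logarithmic factors, whatever compressor it uses.

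## 1 Introduction

Error compensation stores what a compressor discards and transmits it later. Tang et al. (2021) adapted it to moving-average gradient estimators in their algorithm ErrorCompensatedX. Their main theorem splits the convergence rate into an uncompressed part and a compression part. Its fastest instance, for STORM, is stated as

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\Big(\frac{\sigma}{nT}\Big)^{2/3}+\frac1T+\Big(\frac{\beta^2}{nT^6}\Big)^{1/7},\tag{1}
$$

where $\beta$ bounds the compression error. The run uses order $nT$ messages, or order $ndT$ bits with one-bit compression. Later methods communicate less, by compressing harder or synchronizing less often. This leaves a basic question: **what is the best rate achievable with $T$ sampling rounds and $V$ bits in total?**

Let $L$ be the smoothness of the objective and $\Delta$ its initial gap. Let $\sigma$ and $\ell$ be the size and the mean-square smoothness of the noise. Our contributions are as follows.

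- We propose NestedEC. Once $V$ exceeds a start-up cost of $\tilde O(nd)$, its output satisfies
$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim
\underbrace{\Big(\frac{\ell\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\frac{(L+\ell+\tau)\Delta}{T}}_{\mathcal R_{\rm uncompressed}}
+\underbrace{\tilde O\Big(\ell\Delta\sqrt{\frac{d}{TV}}+\frac{\sqrt n\,\tau\Delta d}{V}\Big)}_{\mathcal R_{\rm communication}}.\tag{2}
$$
The problem assumptions follow from those behind (1). The algorithm also works with any biased compressor of bounded absolute or relative error.
- We prove that both terms of $\mathcal R_{\rm communication}$ are necessary for arbitrary protocols. For identical data distributions, the optimal tradeoff is
$$
T\cdot V=\tilde\Theta\big(d\,\ell^2\Delta^2/\varepsilon^4\big).
$$
Up to constants at the endpoints, it holds from the running time of $n$ workers to that of one worker. Apart from logarithms, the product depends on neither $n$ nor $\sigma$.

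| Method | Upload | Download |
|---|---|---|
| ErrorCompensatedX, one-bit (Tang et al., 2021) | $1/(n\varepsilon^3)$ | same |
| STEM (Khanduri et al., 2021) | $1/\varepsilon^2$ | same |
| DASHA-MVR (Tyurin and Richtárik, 2023) | $1/(\sqrt n\,\varepsilon^2)$ | not compressed |
| CE-LSGD (Patel et al., 2022) | $n/\varepsilon+\tau/\varepsilon^2$ | same |
| **NestedEC** | $1/\varepsilon+\tau/(\sqrt n\,\varepsilon^2)$ | same |
| **Lower bound** (Theorem 5) | $1/\varepsilon+\tau/(\sqrt n\,\varepsilon^2)$ | may be free |

*Table 1: Bits per worker and per coordinate over a run of $T\asymp1/(n\varepsilon^3)$ rounds. Here $L=\ell=\sigma=\Delta=1$, $\tau\le2$ and $n\le1/\varepsilon$. Logarithms are omitted.*

## 2 Related Works

**Variance Reduced Optimization.** SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) track the gradient by evaluating each sample at two points. The resulting sample complexity $\varepsilon^{-3}$ is optimal (Arjevani et al., 2023). Our estimator uses the nested reference points of SNVRG (Zhou et al., 2018), in a binary-tree form like that of Asi et al. (2021). What we add is the assignment of its levels to groups of workers of different sizes.

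**Communication Efficient Optimization.** Error compensation goes back to Seide et al. (2014) and Stich et al. (2018). Fatkhullin et al. (2023) and Sadiev et al. (2025) combine it with STORM under contractive compression. Our transmission routine is the repeated residual compression of Huang et al. (2022), with a rescaling for absolute errors as in Fatkhullin et al. (2023).

The closest upper bound is CE-LSGD (Patel et al., 2022), which builds on Murata and Suzuki (2021). With $\ell\asymp L$, $R$ synchronizations and $K$ samples per worker between them, its rate is
$$
\frac{\tau\Delta}R+\frac{L\Delta}{\sqrt K R}+\frac{\sigma^2}{nKR}+\Big(\frac{L\Delta\sigma}{nKR}\Big)^{2/3}.
$$
We borrow its local phase. However, each of its synchronizations involves all $n$ workers. With identical distributions, ours involve $O(\log^3(2n))$ workers on average after start-up.

The term $\sqrt n\,\tau\Delta/\varepsilon^2$ is known from client sampling under Hessian similarity (Mishchenko et al., 2023). We attain it together with linear speedup. Begunov and Tyurin (2026) obtain gains from two-way compression when the Hessian varies little, which we do not assume.

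**Lower Bounds.** Huang et al. (2022) and Tyurin (2025) bound the running time of zero-respecting algorithms with sparsifying compressors. We bound total communication, and restrict neither the algorithm nor the encoding. Our hard function follows the chain principle of Carmon et al. (2020) and Arjevani et al. (2023). Each link hides a distributed Gaussian mean estimation problem (Braverman et al., 2016). We analyze a link with the Fisher information argument of Barnes et al. (2020), and pass to mutual information through a logarithmic Sobolev inequality, as in Aras et al. (2019).

## 3 Algorithm Design

### 3.1 Background

A server and $n$ workers start from $0\in\mathbb R^d$ and minimize
$$
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi).
$$
In one *round*, each worker may choose two points, draw one fresh sample $\xi$, and obtain $\nabla F(\cdot;\xi)$ at both points. This is the work of one STORM iteration.

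Between rounds, workers exchange messages with the server. As usual in communication complexity, messages are self-delimiting. The server decides, from what it has seen, who speaks next and when the next round starts.

We write $T$ for the maximal number of rounds and $V$ for the expected total number of bits. Our upper bound counts both directions and charges a broadcast once per recipient. Our lower bound counts uploads only.

### 3.2 Proposed NestedEC

Consider identical distributions and steps of length about $\gamma\varepsilon$. One worker can track the gradient to accuracy $\varepsilon$ for about $K=(\gamma\ell)^{-2}$ steps. Call these steps an *epoch*. Afterwards, its estimate needs a correction.

Estimating the change of the gradient over $2^k$ epochs takes about $4^kK$ samples. We can afford about $2^kK$ rounds for this, so about $2^k$ workers suffice. Such a correction is needed only once in $2^k$ epochs. Each scale therefore costs about one vector per epoch, and there are only $\log n$ scales.

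Vectors are transmitted with error compensation. Given a compressor $\mathcal C$, a gain $G$ and a tolerance $\rho$, the sender of $a$ sets $e=a$ and repeats
$$
\text{while }\|e\|>\rho:\qquad\text{send }c=\mathcal C(Ge),\qquad e\leftarrow e-c/G.\tag{3}
$$
It then signals that it has finished. The receiver sums the vectors $c/G$ and obtains a copy $[a]$ with $\|[a]-a\|\le\rho$. Note that $[0]=0$.

For an epoch $r\ge0$, its *level* $k(r)$ is the largest $k\le h$ such that $2^k$ divides $r$. In particular, $k(0)=h$.

**Algorithm 1: NestedEC**

**Input:** step size $\gamma$, epoch length $K$, number of epochs $R$, group sizes $m_0,\dots,m_h\le n$ with $m_h=n$, and batch sizes $b_0,\dots,b_h$. Points are sent with tolerance $\gamma\rho$, and other vectors with tolerance $\rho$.

Set $x_0=0$. For $r=0,\dots,R-1$:

1. The server sets $k=k(r)$ and draws a uniform set of $m_k$ workers.
2. If $k=h$, it sends them $x_r$. Each returns the average of $\nabla F([x_r];\xi)$ over $b_h$ samples. The server sets $v_r$ to the mean of the received replies.
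3. If $k<h$, it sends them $x_r$ and $x_{r'}$, where $r'=r-2^k$. Each returns the average of $\nabla F([x_r];\xi)-\nabla F([x_{r'}];\xi)$ over $b_k$ samples. The server sets $v_r$ to $v_{r'}$ plus the mean of the received replies.
4. The server sends $x_r,v_r$ to one uniformly chosen worker. This worker sets $y_{r,0}=[x_r]$ and $g_{r,0}=[v_r]$. For $t=0,\dots,K-1$, it computes
$$
y_{r,t+1}=y_{r,t}-\gamma g_{r,t},\qquad g_{r,t+1}=g_{r,t}+\nabla F(y_{r,t+1};\xi_{r,t})-\nabla F(y_{r,t};\xi_{r,t}).
$$
5. The worker returns $y_{r,K}$, and the server sets $x_{r+1}=[y_{r,K}]$.

**Output:** $\hat x=y_{r,t}$ for a uniform pair $r<R$, $t<K$.

In expectation, every worker takes part in the same number of transfers.

Below, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants. The symbol $\lesssim$ hides a universal constant.

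## 4 Theoretical Analysis

We first bound the rate for general group and batch sizes. We then choose these sizes and show that the choice is nearly optimal. All proofs are in the supplementary material.

### 4.1 Convergence Rate of General Schedules

**Assumption 1.** The constants $L,\Delta,\sigma,\ell$ are positive. For all $i,x,y$:

1. **Smoothness:** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Noise:** $Z_i(x;\xi)=\nabla F(x;\xi)-\nabla f_i(x)$ has mean zero under $\mathcal D_i$, and
$$
\mathbb E\|Z_i(x;\xi)\|^2\le\sigma^2,\qquad\mathbb E\|Z_i(x;\xi)-Z_i(y;\xi)\|^2\le\ell^2\|x-y\|^2.
$$
3. **Heterogeneity:** $\nabla f_i-\nabla f$ is $\tau$-Lipschitz, and $\|\nabla f_i(0)\|\le\zeta$.

Assumption 1 of Tang et al. (2021), in which each sample loss is $L_F$-smooth, implies ours with $\ell=L_F$, $\tau=2L$ and $\zeta=\sigma+\sqrt{2L\Delta}$. The constant $\zeta$ enters our upper bounds only through a logarithm.

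**Theorem 1.** *Let Assumption 1 hold, and put*
$$
K_k=2^kK,\qquad a_k=\frac{\ell^2}{m_kb_k}+\frac{\tau^2}{m_k}\mathbf 1\{m_k<n\},\qquad A=\gamma^2\Big(\ell^2K+\tau^2K^2+\sum_{k<h}a_kK_k^2\Big).
$$
*If $\gamma(L+\ell+\tau)\le1/4$ and $A\le1/16$, then*
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma RK}+\frac{4\sigma^2}{nb_h}+65\rho^2\log_2^2(4R).
$$

Only the last term comes from compression. The next result shows that making it small has logarithmic cost.

**Assumption 2.** There are $\delta\in(0,1]$ and $\beta\ge0$ such that, for every input $a$ and conditionally on the past,
$$
\mathbb E\|\mathcal C(a)-a\|^2\le(1-\delta)\|a\|^2+\beta^2.
$$

The case $\delta=1$ is the bounded error assumption of Tang et al., read as a property of the compressor. The case $\beta=0$ covers contractive compressors such as Top-$k$.

**Theorem 2.** *Under Assumption 2, take $G>0$ with $G^2\ge2\beta^2/(\delta\rho^2)$. The number $\nu$ of messages in (3) satisfies*
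$$
\mathbb P(\nu>j)\le(1-\delta/2)^j\|a\|^2/\rho^2,\qquad\mathbb E\nu\lesssim\delta^{-1}\ln(2+\|a\|/\rho).
$$
*Alternatively, coordinate rounding delivers a copy within distance $\rho$, with $[0]=0$, using $O(d\ln(2+\|a\|/\rho))$ bits.*

### 4.2 Convergence Rate for a Given Budget

We assume $\varepsilon^2\le2L\Delta$, since otherwise the starting point is already $\varepsilon$-stationary. Define
$$
T_0=\frac{(L+\ell+\tau)\Delta}{\varepsilon^2}+\frac{\ell\Delta\sigma}{n\varepsilon^3}+\frac{\sigma^2}{n\varepsilon^2}.
$$
For $\ell,\tau\lesssim L$, this is the order of the number of rounds used by uncompressed variance reduction.

**Theorem 3.** *Under Assumption 1, for every $T\ge CT_0$, the parameters (8) give $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in at most $T$ rounds. The total number $M$ of vectors transferred satisfies*
$$
M\lesssim n+\log^3(2n)\,\frac{\ell^2\Delta^2}{\varepsilon^4T}+\frac{\sqrt n\,\tau\Delta}{\varepsilon^2}.
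$$

Together with Theorem 2, this gives the communication cost.

**Corollary 4.** *In Theorem 3, let $\Lambda=\ln(e+T+(\sigma+\zeta)/\varepsilon)$.*

1. *With coordinate rounding, $V\lesssim Md\Lambda$.*
2. *Under Assumption 2, the expected number of compressed messages is $O(M\Lambda/\delta)$.*
3. *If each link carries only one compressed message per round, the expected number of additional rounds is $O\big(\delta^{-1}(\Lambda+\ln n)(1+(\ell+\tau)\Delta/\varepsilon^2)\big)$.*

Solving for $\varepsilon^2$ in Theorem 3 and part 1 gives (2). Part 3 is the timing model of Tang et al. In that model, the compression term of (1) corresponds to order $\varepsilon^{-7/3}$ additional rounds, whereas part 3 gives $\tilde O(\varepsilon^{-2})$.

### 4.3 Lower Bound for Arbitrary Protocols

**Theorem 5.** *Let $T\ge L\Delta/\varepsilon^2$ and $\zeta\ge C\sqrt n\,\varepsilon$. Consider a randomized protocol with at most $T$ rounds and free downloads. Suppose that, on every instance of Assumption 1, it achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ and uploads at most $V$ bits in expectation.*

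*(a) If $\varepsilon\le c\min\{\ell\Delta/\sigma,\,L\sigma/\ell\}$, $\;T\le c\,\ell\Delta\sigma/\varepsilon^3$ and $d\ge C\frac{\ell\Delta}{\sigma\varepsilon}\ln(2nT)$, then*
$$
V\gtrsim\frac{d\,\ell^2\Delta^2}{\varepsilon^4T}.
$$
*This holds even if the protocol is only required to work for identical distributions.*

*(b) If $\tau\le2L$, $\;C\le n\le c(\tau\Delta/\varepsilon^2)^2$ and $d\ge C\frac{\tau\Delta}{\sqrt n\,\varepsilon^2}\ln(2nT)$, then*
$$
V\gtrsim\frac{d\sqrt n\,\tau\Delta}{\varepsilon^2}.
$$

The restriction on $T$ in (a) cannot be dropped. Given enough rounds, one worker solves the problem without communicating.

**Corollary 6.** *Suppose that*
$$
\ell,\tau\le2L,\quad\varepsilon\le c\min\Big\{\sigma,\frac{\ell\Delta}\sigma\Big\},\quad\zeta\ge C\sqrt n\,\varepsilon,\quad CT_0\le T\le c\frac{\ell\Delta\sigma}{\varepsilon^3},\quad d\ge C\frac{L\Delta}{\varepsilon^2}\ln(2nT).
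$$
*Suppose also that either the distributions are identical (so $\tau=0$) or $n\le c(\tau\Delta/\varepsilon^2)^2$. Then the least worst-case $V$ with which $T$ rounds achieve $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ is*
$$
d\Big(\frac{\ell^2\Delta^2}{\varepsilon^4T}+\frac{\sqrt n\,\tau\Delta}{\varepsilon^2}\Big),
$$
*up to a factor $O(\Lambda\log^3(2n))$.*

In particular, linear speedup, meaning $T\asymp\ell\Delta\sigma/(n\varepsilon^3)$, costs $\tilde\Theta\big(\frac{d\ell\Delta}{\sigma\varepsilon}+\frac{d\tau\Delta}{\sqrt n\,\varepsilon^2}\big)$ bits per worker.

## 5 Conclusion and Remarks

We replaced the compression term of Tang et al. by an explicit function of the total communication, and proved it nearly optimal among all protocols. The saving comes from matching the number of workers consulted to the distance travelled.

A factor $\Lambda\log^3(2n)$ remains between the bounds, and the lower bound requires high dimension. The guarantees concern NestedEC with known problem constants, and do not extend to arbitrary moving-average estimators. We have not evaluated the algorithm experimentally.

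# Supplementary

## A Updating Rule of NestedEC

Join the epochs into one sequence. Put $z_{rK+t}=y_{r,t}$ for $t<K$, and $z_{RK}=y_{R-1,K}$. Define
$$
\bar g_s=\frac{z_s-z_{s+1}}\gamma,\qquad\mathcal G=\frac1{RK}\sum_{s<RK}\mathbb E\|\bar g_s\|^2.
$$
All second moments are finite, by induction from Assumption 1. We have $z_0=0$, and $\bar g_{rK+t}=g_{r,t}$ for $t<K-1$. The tolerances give
$$
\|x_r-z_{rK}\|\le\gamma\rho,\qquad\|\bar g_{rK+t}-g_{r,t}\|\le2\rho.\tag{4}
$$

Call a reply in step 2 or 3 *ideal* if it uses the same samples at the exact points and is transmitted exactly. Each $\nabla F(\cdot;\xi)$ is $(L+\tau+\ell)$-Lipschitz in mean square. Under the step size condition of Theorem 1, the received and ideal mean replies therefore differ in root mean square by at most
$$
\rho+2(L+\tau+\ell)\gamma\rho\le2\rho.
$$

Let $\eta_r$ be the error of the ideal mean reply. Its target is $\nabla f(x_r)$ at level $h$, and $\nabla f(x_r)-\nabla f(x_{r'})$ otherwise. Given the history before epoch $r$, it has mean zero, so the $\eta_r$ are orthogonal. Moreover,
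$$
\mathbb E\|\eta_r\|^2\le\begin{cases}\sigma^2/(nb_h),&k(r)=h,\\ a_k\,\mathbb E\|x_r-x_{r-2^k}\|^2,&k(r)=k<h.\end{cases}\tag{5}
$$
The first part of $a_k$ comes from averaging $m_kb_k$ independent noise differences. The second comes from sampling $m_k$ of $n$ vectors without replacement. These vectors have mean zero and norms at most $\tau\|x_r-x_{r'}\|$.

Let $\mathcal P(r)$ consist of $r,r',(r')',\dots$, up to and including the first index of level $h$. Levels increase strictly along this list, so $|\mathcal P(r)|\le\log_2(4R)$. Let $j$ be the worker chosen in step 4. Unrolling both recursions gives, for $t<K$,
$$
\begin{aligned}
\bar g_{rK+t}-\nabla f(y_{r,t})={}&\sum_{s\in\mathcal P(r)}\eta_s+\sum_{u<t}\big(Z_j(y_{r,u+1};\xi_{r,u})-Z_j(y_{r,u};\xi_{r,u})\big)\\
&+\big((\nabla f_j-\nabla f)(y_{r,t})-(\nabla f_j-\nabla f)(y_{r,0})\big)+e_{r,t}.
\end{aligned}\tag{6}
$$
Here $e_{r,t}$ collects the differences between received and ideal mean replies along $\mathcal P(r)$, together with $\bar g_{rK+t}-g_{r,t}$, $[v_r]-v_r$ and $\nabla f(x_r)-\nabla f(y_{r,0})$. Hence
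$$
(\mathbb E\|e_{r,t}\|^2)^{1/2}\le2\rho\log_2(4R)+2\rho+\rho+L\gamma\rho\le4\rho\log_2(4R).
$$

## B Proof of Theorems

### B.1 Proof of Theorem 1

We bound the four terms of (6) in mean square, averaged over $r$ and $t$.

Let $s$ have level $k<h$. By (4),
$$
\|x_s-x_{s-2^k}\|^2\le2\gamma^2K_k\sum_{u=sK-K_k}^{sK-1}\|\bar g_u\|^2+8\gamma^2\rho^2.
$$
There are at most $R/2^k$ such indices, and their summation intervals are disjoint. Also, $s\in\mathcal P(r)$ implies $s\le r<s+2^k$. Each $\mathcal P(r)$ contains exactly one index of level $h$. Orthogonality and (5) now give
$$
\frac1R\sum_{r<R}\mathbb E\Big\|\sum_{s\in\mathcal P(r)}\eta_s\Big\|^2\le\frac{\sigma^2}{nb_h}+\gamma^2\sum_{k<h}a_k(2K_k^2\mathcal G+8\rho^2).
$$

The second term of (6) is a sum of martingale differences and contributes at most $\gamma^2\ell^2K\mathcal G$. The third contributes at most $\gamma^2\tau^2K^2\mathcal G$, by Cauchy–Schwarz. Therefore
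$$
\begin{aligned}
\frac1{RK}\sum_s\mathbb E\|\bar g_s-\nabla f(z_s)\|^2&\le4\Big(\frac{\sigma^2}{nb_h}+2A\mathcal G+8A\rho^2+16\rho^2\log_2^2(4R)\Big)\\
&\le\frac{4\sigma^2}{nb_h}+\frac{\mathcal G}2+65\rho^2\log_2^2(4R).
\end{aligned}
$$

Smoothness gives
$$
f(z_{s+1})\le f(z_s)-\frac\gamma2\|\nabla f(z_s)\|^2-\frac\gamma2(1-L\gamma)\|\bar g_s\|^2+\frac\gamma2\|\bar g_s-\nabla f(z_s)\|^2.
$$
Summing over $s$ and using $1-L\gamma\ge3/4$, we obtain
$$
\mathbb E\|\nabla f(\hat x)\|^2+\frac{\mathcal G}4\le\frac{2\Delta}{\gamma RK}+\frac{4\sigma^2}{nb_h}+65\rho^2\log_2^2(4R).\tag{7}
$$
This proves the theorem. ∎

### B.2 Proof of Theorem 2

While $\|e\|>\rho$, the next residual has conditional second moment at most
$$
(1-\delta)\|e\|^2+\beta^2/G^2\le(1-\delta/2)\|e\|^2.
$$
The residual $e_j$ after $j$ messages thus satisfies $\mathbb E[\|e_j\|^2\mathbf 1\{\nu>j\}]\le(1-\delta/2)^j\|a\|^2$. Since $\|e_j\|>\rho$ on $\{\nu>j\}$, the tail bound follows. Capping it at one and summing over $j$ bounds $\mathbb E\nu$.

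For the second claim, round each coordinate to the nearest multiple of $\rho/\sqrt d$. Encode each resulting integer $q$ by a prefix-free word of length $O(\ln(2+|q|))$. The mean of $|q|$ over the coordinates is at most $\|a\|/\rho+1/2$. Concavity of the logarithm finishes the proof. ∎

### B.3 Proof of Theorem 3

Let $\Gamma=T\varepsilon^2/(C\Delta)$, with $C$ as in the theorem. Then $\Gamma\ge L+\ell+\tau+\ell\sigma/(n\varepsilon)$. Put $N_0=96\Gamma\Delta/\varepsilon^2\ge48$ and $J=\log_2(2n)$. Choose
$$
\begin{gathered}
\gamma=\frac1{16\Gamma},\quad K=\min\Big\{\lceil N_0\rceil,\Big\lfloor\Big(\frac{\ell^2}{\Gamma^2}+\frac\tau\Gamma\Big)^{-1}\Big\rfloor\Big\},\quad R=\Big\lceil\frac{N_0}K\Big\rceil,\quad\rho=\frac\varepsilon{14\log_2(4R)},\\
q_k=\frac{\ell^2K_k}{\Gamma^2},\quad p_k=\frac{\tau K_k}{\Gamma\sqrt n},\quad w_k=\sqrt{\frac{q_k}n}+\frac{\min\{1,\sqrt{q_k}\}}J,\quad h=\min\{k\ge0:q_k\ge n\},\\
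b_k=\lceil w_kK_k\rceil,\quad m_k=\min\Big\{n,\Big\lceil\max\Big\{\frac{q_k}{w_k^2},np_k^{3/2}\Big\}\Big\rceil\Big\}\quad(k<h),\qquad b_h=\Big\lceil\frac{12\sigma^2}{n\varepsilon^2}\Big\rceil.
\end{gathered}\tag{8}
$$
Since $\ell+\tau\le\Gamma$, we have $K\ge1$. Also,
$$
N_0\le RK\le3N_0,\qquad R\lesssim1+\frac\Delta{\varepsilon^2}\Big(\frac{\ell^2}\Gamma+\tau\Big).\tag{9}
$$

**Accuracy.** The numbers $q_k$ double with $k$, and at most $J$ of them lie in $[1,n)$. Since $\sum_{j\ge0}2^{-j/2}<3.5$,
$$
\sum_{k<h}w_k\le3.5+(3.5+J)/J\le8.
$$
We have $q_k/w_k^2\le n$, and so $m_k\ge q_k/w_k^2$. If $m_k<n$, then also $p_k<1$ and $m_k\ge np_k^{3/2}$. It follows that
$$
a_kK_k^2/\Gamma^2\le w_k+\sqrt{p_k}\,\mathbf 1\{p_k<1\}.
$$
The choice of $K$ gives $\ell^2K+\tau^2K^2\le\Gamma^2$. Hence $A\le(1+8+3.5)/256<1/16$, and (7) applies. Each term on its right is at most $\varepsilon^2/3$. This proves the accuracy claim and shows that $\mathcal G\le4\varepsilon^2$.

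**Rounds.** Apart from epoch $0$, level $k$ occurs at most $R/2^k$ times. We have $\sum_{k<h}b_k/2^k\le8K+2$. Moreover, $K_h\ge n\Gamma^2/\ell^2\ge\sigma^2/(n\varepsilon^2)$, so $b_h/2^h\le13K$. The number of rounds is therefore at most
$$
b_h+24RK\lesssim\frac{\sigma^2}{n\varepsilon^2}+N_0\lesssim\frac TC.
$$
The hidden constants do not depend on $C$, so this is at most $T$ for large $C$.

**Transfers.** An epoch of level $k$ uses at most $3m_k+3$ transfers. Thus $M\lesssim n+R\sum_{k\le h}m_k/2^k$. At the top level, $m_h/2^h\le q_h/2^h=q_0$. For $k<h$,
$$
m_k\le1+J^2\max\{1,q_k\}+n\min\{1,p_k^{3/2}\}.
$$
With weights $2^{-k}$, the first two terms sum to at most $4J^2+J^3q_0$. The third vanishes if $\tau=0$. Otherwise its weighted sum is at most
$$
np_0\sum_k\min\{1/p_k,\sqrt{p_k}\}\le6np_0.
$$
Using (9) and $J^2\lesssim\sqrt n$, we conclude that
$$
M\lesssim n+J^2R+RK\Big(\frac{J^3\ell^2}{\Gamma^2}+\frac{\sqrt n\,\tau}\Gamma\Big)\lesssim n+\frac\Delta{\varepsilon^2}\Big(\frac{J^3\ell^2}\Gamma+\sqrt n\,\tau\Big).
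$$
Substituting $\Gamma$ completes the proof. ∎

### B.4 Proof of Theorem 5

We may reveal all uploads and all random coins to every worker. This produces a *blackboard protocol*: bits are written publicly, and the board and the coins determine the schedule. We allow the output to depend on everything that any worker has seen.

We first show that locating one hidden vector is expensive. We then build a function that requires locating $N$ such vectors in succession.

#### Locating one hidden vector

For $\theta\sim\mathcal N(0,I_D/D)$ and any fixed $y$,
$$
\mathbb P(\|y-\theta\|\le1/2)\le e^{3D/8}\,\mathbb Ee^{-3D\|y-\theta\|^2/2}\le e^{3D/8}2^{-D}\le e^{-0.3D}.\tag{10}
$$
We also use the standard bound $\mathbb P(\|\theta\|>1+t)\le e^{-Dt^2/2}$.

**Lemma 7.** *Let $\theta\sim\mathcal N(0,I_D/D)$. Given $\theta$, each worker independently receives $P$ independent draws from $\mathcal N(\theta,sI_D/D)$. The workers run a deterministic blackboard protocol of at most $B$ bits, and each then lists at most $Q$ points. If*
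$$
P\le s/100,\qquad B\le Ds/(1000P),\qquad D\ge C\ln(2nQ),
$$
*then the probability that some listed point is within $1/2$ of $\theta$ is at most $1/20$.*

*Proof.* Let $Y_i=(Y_{i1},\dots,Y_{iP})$ be the data of worker $i$, and let $\Pi$ be the transcript. The event $\{\Pi=\pi\}$ has the form $\bigcap_i\{Y_i\in S_{i,\pi}\}$. Thus its probability given $\theta$ factors as $p(\pi|\theta)=\prod_ip_i(\pi|\theta)$, and the $Y_i$ are independent given $(\theta,\Pi)$. We discard transcripts of probability zero.

Fix $\theta$, and put $X_i=\sqrt{D/(sP)}\sum_j(Y_{ij}-\theta)$. The vector $X=(X_1,\dots,X_n)$ is standard Gaussian, and
$$
\nabla_\theta\ln p(\pi|\theta)=\sqrt{DP/s}\,\sum_i\mathbb E[X_i\mid\Pi=\pi].
$$
For $i\ne j$, conditional independence gives
$$
\mathbb E\big\langle\mathbb E[X_i|\Pi],\mathbb E[X_j|\Pi]\big\rangle=\mathbb E\langle X_i,X_j\rangle=0.
$$
For any event $S$ of positive probability and $m=\mathbb E[X|S]$, Jensen's inequality gives
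$$
e^{\|m\|^2}\le\mathbb E[e^{\langle m,X\rangle}\mid S]\le e^{\|m\|^2/2}/\mathbb P(S).
$$
So $\|m\|^2\le2\ln(1/\mathbb P(S))$. There are at most $2^B$ transcripts, and therefore
$$
\mathbb E\|\nabla_\theta\ln p(\Pi|\theta)\|^2=\frac{DP}s\,\mathbb E\big\|\mathbb E[X|\Pi]\big\|^2\le\frac{2DPB}s.
$$

Now let $\theta$ be random, with law $\mu=\mathcal N(0,I_D/D)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that every smooth positive probability density $q$ with respect to $\mu$ satisfies
$$
\int q\ln q\,d\mu\le\frac1{2D}\int q\,\|\nabla\ln q\|^2\,d\mu.
$$
Apply it to $q=p(\pi|\cdot)/p(\pi)$ and average over $\pi$. For $U_0=p(\Pi|\theta)/p(\Pi)$, this gives $\mathbb E\ln U_0\le PB/s\le D/1000$. Since $\mathbb EU_0^{-1}=1$, the negative part of $\ln U_0$ has mean at most one. Hence
$$
\mathbb P(U_0>e^{D/20})\le0.02+20/D.
$$

It remains to account for a worker's private data. Let $\varphi_\theta$ be the density of $Y_i$ given $\theta$, and set
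$$
U_i=\frac{\varphi_\theta(Y_i)}{\varphi_0(Y_i)},\qquad U_i'=\frac{p_i(\Pi|0)}{p_i(\Pi|\theta)}.
$$
For $\|\theta\|\le3/2$, we have $\mathbb E[U_i|\theta]=e^{PD\|\theta\|^2/s}\le e^{D/40}$. Also,
$$
\mathbb E[U_i'|\theta]=\sum_\pi p_i(\pi|0)\prod_{j\ne i}p_j(\pi|\theta)=1.
$$
For such $\theta$, each of $U_i,U_i'$ therefore exceeds $e^{D/20}$ with probability at most $e^{-D/40}$.

Consider the reference law that draws $\theta$ and $\Pi$ independently from their marginals, and then draws $Y_i$ from $\varphi_0$ conditioned on $S_{i,\Pi}$. Under this law, the list of worker $i$ is independent of $\theta$. By (10), it succeeds with probability at most $Qe^{-0.3D}$.

The true law of $(\theta,\Pi,Y_i)$ has density $U_0U_iU_i'$ with respect to the reference law. Outside the exceptional events above, this density is at most $e^{0.15D}$. The total success probability is thus at most
$$
0.02+20/D+e^{-D/8}+n\big(2e^{-D/40}+Qe^{-0.15D}\big)\le1/20.\qquad∎
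$$

#### The hard function

Given $N\ge1$, put $D=\lfloor d/2\rfloor$ and $D'=\lfloor d/(2N)\rfloor$. The variables are $x=(x_1,\dots,x_N)\in(\mathbb R^{D'})^N$ and $y\in\mathbb R^D$. Any remaining coordinates are ignored. The function has hidden unit vectors $u_1,\dots,u_N\in\mathbb R^{D'}$ and hidden vectors $\theta_1,\dots,\theta_N\in\mathbb R^D$.

Fix the following smooth maps, using the same radial profiles in every dimension.

- $\chi(z)=\sin^2\omega(\|z\|)$, where $\omega$ is nonincreasing, equals $\pi/2$ on $[0,1/4]$, and vanishes on $[1/2,\infty)$.
- $\psi(z)\in[0,1]$ is a nonincreasing function of $\|z\|$. It is constant near $0$, vanishes for $\|z\|\ge3/4$, and has radial derivative at most $-1$ on $[1/4,1/2]$.
- $\phi$ is a $1$-Lipschitz radial map with $\phi(z)=z$ for $\|z\|\le2$. Its norm is constant for $\|z\|\ge3$, so $\|\phi\|\le3$.

Their first two derivatives are bounded independently of the dimension. Define
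$$
W_k(x)=\chi(x_{k-1}-u_{k-1})\prod_{j=k}^N\big(1-\chi(x_j-u_j)\big),
$$
where the first factor is $1$ for $k=1$. For $\alpha=(\alpha_1,\dots,\alpha_N)\in(\mathbb R^D)^N$, let
$$
\begin{aligned}
H(x,y;\alpha)={}&\tfrac12\|x\|^2+\tfrac12\|y\|^2-C_0\sum_k\psi(x_k-u_k)\\
&-\sum_kW_k(x)\Big[\langle\alpha_k,\phi(y)\rangle+\chi(y-\theta_k)\big(3+\langle u_k,\phi(x_k)\rangle\big)\Big].
\end{aligned}
$$
When $\alpha_k\approx\theta_k$, the $k$-th bracket first pulls $y$ to $\theta_k$ and then pulls $x_k$ to $u_k$. This activates the next bracket.

**Lemma 8.** *For a suitable universal $C_0$, the following hold.*

1. *$H$ is affine in $\alpha$. The gradient and Hessian of $H(\cdot;\alpha)-H(\cdot;\alpha')$ have norm $O(\max_k\|\alpha_k-\alpha_k'\|)$.*
2. *Suppose $\|\theta_k\|\le3/2$ and $\|\alpha_k-\theta_k\|\le1/8$ for all $k$. Then $\|\nabla^2H\|\lesssim1$, $\|\nabla H(0)\|\lesssim1$ and $H(0)-\inf H\lesssim N$. Moreover, $\|\nabla H\|\ge1/8$ wherever $\|x_N-u_N\|>3/4$.*

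*Proof.* Let primes denote derivatives along a unit-speed line, and write $\omega_j=\omega(\|x_j-u_j\|)$. The blocks are orthogonal, so $\sum_j(\omega_j')^2+\sum_j|\omega_j''|\lesssim1$.

Consider the unit vector $\Omega=\bigotimes_j(\cos\omega_j,\sin\omega_j)$. Rotating different subsets of its factors by a right angle produces orthonormal vectors. Therefore
$$
\|\Omega'\|^2=\sum_j(\omega_j')^2\lesssim1,\qquad\|\Omega''\|\le\sum_j|\omega_j''|+3\sum_j(\omega_j')^2\lesssim1.
$$
The $W_k$ are sums of squared entries of $\Omega$ over disjoint index sets. Hence
$$
\sum_kW_k\le1,\qquad\sum_k|W_k'|\le2\|\Omega'\|,\qquad\sum_k|W_k''|\le2\|\Omega'\|^2+2\|\Omega''\|.
$$
Consequently, if functions $h_k$ and their first two derivatives are bounded by $b$, then $\sum_kW_kh_k$ and its first two derivatives are $O(b)$. This proves part 1.

Under the hypotheses of part 2, it also bounds the last sum in $H$ and its first two derivatives by a universal $C'$. Take $C_0=C'+3$. The sum of the $\psi$ terms lies in $[0,N]$, vanishes near $0$, and has a bounded block-diagonal Hessian. The three upper bounds follow.

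For the lower bound, first suppose $1/4\le\|x_j-u_j\|\le1/2$ for some $j$. Then $\|\nabla_{x_j}H\|\ge C_0-3/2-C'>1$.

Otherwise, every $\chi(x_j-u_j)$ is locally constant, equal to $0$ or $1$, and the last one is $0$. Exactly one $W_k$ is then locally $1$, the others vanish locally, and $\|x_k-u_k\|>1/2$. There are three cases.

- If $\|y\|>2$, then $\chi(y-\theta_k)$ vanishes locally, and $\|\nabla_yH\|\ge2-\|\alpha_k\|\ge3/8$.
- If $\|y\|\le2$ and $\|y-\theta_k\|\ge1/4$, then $\nabla_yH=(1+t)(y-\theta_k)+\theta_k-\alpha_k$ for some $t\ge0$. Its norm is at least $1/8$.
- If $\|y-\theta_k\|<1/4$, then $\chi(y-\theta_k)=1$. For $\|x_k\|>2$, we get $\|\nabla_{x_k}H\|\ge1$. For $\|x_k\|\le2$, we get $\nabla_{x_k}H=(1+t)(x_k-u_k)$ with $t\ge0$, of norm at least $1/2$. ∎

#### The random instances

Independently, draw each $u_k$ uniformly from $\{\pm1/\sqrt{D'}\}^{D'}$ and each $\theta_k$ from $\mathcal N(0,I_D/D)$. A *noise tuple* $\xi=(\xi_1,\dots,\xi_N)$ has independent $\mathcal N(0,sI_D/D)$ entries. Define
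$$
F(z;\xi)=16\varepsilon\lambda\,H(z/\lambda;\theta+\xi).
$$

- In case (a), every sample is a fresh noise tuple, in which entries of norm above $2\sqrt s$ are replaced by zero. By symmetry, $f_i=f=F(\cdot;0)$.
- In case (b), worker $i$ has one fixed tuple $\xi^{(i)}$ and an exact oracle for $f_i=F(\cdot;\xi^{(i)})$. Then $f=F(\cdot;\bar\xi)$, where $\bar\xi$ is the mean tuple.

Call an instance *valid* if all $\|\theta_k\|\le3/2$. In case (b), require also that all $\|\xi_k^{(i)}\|\le2\sqrt s$ and $\|\bar\xi_k\|\le2\sqrt{s/n}$. There we will take $s=n/256$, so the last bound is $1/8$.

By Lemma 8, there is a universal $C_1\ge1$ such that every valid instance has smoothness at most $C_1\varepsilon/\lambda$ and gap at most $C_1\varepsilon\lambda N$. The noise in (a), and $\nabla f_i-\nabla f$ in (b), have norm at most $C_1\varepsilon\sqrt s$ and Lipschitz constant at most $C_1\varepsilon\sqrt s/\lambda$. Choose
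$$
\begin{aligned}
\text{(a)}\quad&s=\Big(\frac\sigma{C_1\varepsilon}\Big)^2,&&\lambda=\frac\sigma\ell,&&N=\Big\lfloor\frac{\ell\Delta}{C_1\sigma\varepsilon}\Big\rfloor,&&P=\Big\lceil\frac{4T}N\Big\rceil;\\
\text{(b)}\quad&s=\frac n{256},&&\lambda=\frac{C_1\varepsilon\sqrt s}\tau,&&N=\Big\lfloor\frac{\tau\Delta}{C_1^2\varepsilon^2\sqrt s}\Big\rfloor,&&P=1.
\end{aligned}
$$
In both cases, let $B=\lfloor Ds/(1000P)\rfloor$.

The hypotheses of the theorem imply that valid instances satisfy Assumption 1 and that $1\le N\le T$. In (a), we have $P\le5T/N\le s/100$, by the upper bound on $T$. In (b), we have $P\le s/100$ because $n\ge C$. The dimension hypotheses make $D$ and $D'$ exceed a sufficiently large multiple of $\ln(2nT)$. Hence $B\ge1$, Lemma 7 applies with $Q=2T$, and the instance is valid with probability at least $0.99$.

#### Splitting the run into stages

Measure query points in units of $\lambda$. Say that $(x,y)$ *opens* $\theta_k$ if $\|y-\theta_k\|\le1/2$, and *opens* $u_k$ if $\|x_k-u_k\|\le3/4$. The latter implies $\langle x_k/\|x_k\|,u_k\rangle\ge\sqrt7/4$. By Hoeffding's inequality, a fixed point opens $u_k$ with probability at most $e^{-D'/5}$.

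Obtain $H^{(k)}$ from $H$ by replacing $\chi(x_j-u_j)$, $\psi(x_j-u_j)$ and $\chi(y-\theta_j)$ by zero for all $j\ge k$. It depends only on $u_j,\theta_j$ for $j<k$ and on $\alpha_1,\dots,\alpha_k$. It equals $H$ near any point that opens no $u_j$ or $\theta_j$ with $j\ge k$.

Define an auxiliary run with the same randomness, untruncated noise, and stages $1,\dots,N$. In stage $k$, queries are answered using $H^{(k)}$. The stage ends in one of two ways.

- It ends *early* just before a round in which some query would open $\theta_k$.
- It is *exhausted* as soon as it has used $B$ bits or, in case (a) only, $P$ rounds.

The auxiliary run stops when the protocol produces its output or when stage $N$ ends.

Let $\mathcal B$ be the event that at least one of the following happens:

- a query answered in some stage $k$ opens a $\theta_j$ with $j>k$ or a $u_j$ with $j\ge k$;
- the auxiliary run produces an output that opens $u_N$;
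- in case (a), one of the $nTN$ noise entries is truncated in the true run.

Outside $\mathcal B$, the auxiliary run agrees with the true run until it stops. Through stage $j$, the auxiliary run is independent of $u_j$. Through stage $j-1$, it is independent of $\theta_j$. Thus
$$
\mathbb P(\mathcal B)\le N(2nT+1)\big(e^{-D'/5}+e^{-0.3D}\big)+nTNe^{-D/2}\le0.01.
$$

Next, fix $k$ and condition on all randomness except $\theta_k$ and the $k$-th entries of the noise tuples. This determines whether stage $k$ is reached, and the state in which it starts. During the stage, each worker's answers depend on the remaining randomness only through at most $P$ private draws of $\theta_k+\xi_k$.

Ignore the early ending rule, and continue the stage until exhaustion or termination. This is a protocol as in Lemma 7, with each worker listing its queries. An early ending implies that a listed point opens $\theta_k$. So stage $k$ ends early with probability at most $1/20$. By Markov's inequality, the probability that at least $N/2$ stages end early is at most $0.1$.

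#### Completing the proof

Suppose $V\le NB/40$. On a valid instance, the true run writes more than $NB/4$ bits with probability at most $0.1$. Therefore, with probability at least $1-0.01-0.01-0.1-0.1>3/4$, all of the following hold:

- the instance is valid and $\mathcal B$ does not occur;
- fewer than $N/2$ stages end early;
- the true run writes at most $NB/4$ bits.

On this event, at most $N/4$ stages are exhausted by bits. In case (a), at most $T/P\le N/4$ are exhausted by rounds. Fewer than $N$ stages end, so the output is produced within the auxiliary run and does not open $u_N$. Lemma 8 gives $\|\nabla f(\hat x)\|\ge2\varepsilon$.

Hence $\mathbb E[\|\nabla f(\hat x)\|^2\mathbf 1\{\text{valid}\}]\ge3\varepsilon^2$, which contradicts the guarantee of the protocol. We conclude that $V>NB/40$. This gives
$$
\text{(a)}\quad V\gtrsim\frac{DsN^2}T\gtrsim\frac{d\,\ell^2\Delta^2}{\varepsilon^4T},\qquad\qquad\text{(b)}\quad V\gtrsim DsN\gtrsim\frac{d\sqrt n\,\tau\Delta}{\varepsilon^2}.\qquad∎
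$$

## C Proof of Corollaries

### C.1 Proof of Corollary 4

Let $S=\sum_{s<RK}\|\bar g_s\|$. Since $\mathcal G\le4\varepsilon^2$ and $RK\le T$, we have $(\mathbb ES^2)^{1/2}\le2T\varepsilon$.

By (4), every point sent or received has norm at most $\gamma(S+2\rho)$, and $\|v_r\|\le S+3\rho$. At these points, $\|\nabla f_i\|\le\zeta+S+2\rho$. Every reply therefore has root mean square norm $O(\sigma+\zeta+T\varepsilon)$.

Also, $\varepsilon/\rho\lesssim T$. For each transfer, the ratio of the input norm to the tolerance thus has root mean square $O\big(T(T+(\sigma+\zeta)/\varepsilon)\big)$. Theorem 2 and Jensen's inequality bound its expected cost by $O(d\Lambda)$ bits or $O(\Lambda/\delta)$ messages. This proves parts 1 and 2.

For part 3, an epoch has a constant number of phases, each with at most $n$ parallel transfers. A union bound on the tail in Theorem 2, followed by Jensen's inequality, bounds the expected length of a phase by $O((\Lambda+\ln n)/\delta)$. Finally, (9) and $\ell\le\Gamma$ give $R\lesssim1+(\ell+\tau)\Delta/\varepsilon^2$. ∎

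### C.2 Proof of Corollary 6

The range of $T$ forces $n\ge C/c$. The lower bound follows from Theorem 5(a) for identical distributions, and from both parts of Theorem 5 otherwise.

For the upper bound, it suffices to absorb the term $n$ in Theorem 3. If $n\le c(\tau\Delta/\varepsilon^2)^2$, then $n\lesssim\sqrt n\,\tau\Delta/\varepsilon^2$.

For identical distributions, let $C_2$ be the constant in Theorem 3, take $C\ge2C_2$, and use only
$$
n'=\min\Big\{n,\Big\lceil\frac{4C_2\ell\Delta\sigma}{\varepsilon^3T}\Big\rceil\Big\}
$$
workers. Since $\sigma\varepsilon\le\ell\Delta$, the last term of $T_0$ is at most its middle term. Hence $T\ge C_2T_0$ still holds with $n'$ in place of $n$. The same inequality and the upper bound on $T$ give
$$
n'\lesssim\frac{\ell\Delta\sigma}{\varepsilon^3T}\le\frac{\ell^2\Delta^2}{\varepsilon^4T}.
$$
Corollary 4 now gives the claim. ∎
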